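# The memory of stochastic gradient descent is a queue: sign and comparison theorems for dynamical mean-field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory describes stochastic gradient descent (SGD) on Gaussian data through memory kernels, which solve a self-consistent system with terms of both signs. We ask whether the kernels themselves have a sign. For any smooth convex loss, with weight decay and any batch schedule, we show that the response kernel is the probability that a last-in first-out queue of training examples is empty. This holds up to a sharp step-size threshold. It follows that memory is nonnegative, fades monotonically and, for independent batches, lies between two explicit Marchenko–Pastur moments. The effective process obeys a maximum principle with no dependence on the horizon, which orders training and test performance at every step. A non-asymptotic version holds simultaneously for all training examples.

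## 1. Introduction

Multi-pass SGD returns many times to the same examples, so its iterates become correlated with the data. In high dimension, dynamical mean-field theory (DMFT) accounts for these correlations exactly, through memory kernels. Gerbelot, Troiani, Mignacco, Krzakala and Zdeborová [1] proved the discrete-time DMFT equations for a broad family of gradient methods. Beyond least squares, the transient kernels are usually computed numerically or bounded in absolute value.

This paper asks whether they have a sign. The response kernel measures how a gradient step on an example changes the later predictions on that example. If it is nonnegative, a step taken to raise the margin of an example cannot end up lowering it.

Convexity alone does not guarantee this. In the plane, take unit vectors $x_1,x_2,x_3$ at angles $0^\circ,150^\circ,30^\circ$, the loss $\frac12(1-x_j^\top w)_+^2$, and $w^0=0$. Train to convergence on $x_1$, then on $x_2$, then on $x_3$, with arbitrarily small steps. The final margin of $x_1$ is $\sqrt3/4-1/8$. Had $x_1$ been left out, it would have been $\sqrt3/4$. We show that this effect disappears in high dimension.

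Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries and rows $x_j$, with $n/d\to\alpha$. We consider

$$w^{t+1}=\varrho\,w^t-\sum_{j=1}^n a_j^t\,l'(x_j^\top w^t,y_j)\,x_j,\qquad \varrho=1-\gamma\lambda\in(0,1].\tag{1.1}$$

Here $\gamma$ is the step size, $\lambda\ge0$ is the weight decay, and the weights $a_j^t\ge0$ encode the batches. Primes on the loss denote derivatives in its first argument, and $0\le l''\le L$. For batches containing a fraction $b$ of the data, our condition on the step size is

$$\gamma\big(\lambda+L(\alpha+1/b)\big)\le1.\tag{1.2}$$

This allows the classical step size, the inverse of the batch smoothness bound $\lambda+L(\sqrt\alpha+b^{-1/2})^2$. Under (1.2) we obtain:

1. an exact representation of the kernels by a queue, which gives their sign and the monotonicity of the response;
2. a comparison theorem between losses and between batch schedules, with sharp two-sided bounds on the response;
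3. a maximum principle for the effective process, and orderings between training and test performance;
4. a finite-dimensional version, with error polynomial in the training time and no strong convexity assumption;
5. an extension of the sign and the maximum principle to Polyak momentum and general quadratic regularizers.

## 2. Related works

DMFT for the perceptron and for SGD was derived with physics methods in [2, 3]. Rigorous versions include [1, 4, 5, 6], and [7, 8] give leave-one-out proofs. These works identify the limit. Their bounds on the kernels are bounds on absolute values, with constants that grow with the horizon. For Langevin dynamics at equilibrium, the sign and monotonicity of the response follow from the fluctuation–dissipation relation, as in [9], but that relation is not available for SGD or for transients. For spherical spin glasses, the response is a sum over non-crossing pairings [10]. The corresponding sum in our setting alternates in sign. We know of no earlier sign or comparison theorem for the kernels of SGD with a general convex loss.

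Our starting point is the one-process equation that [1, Section 5 and Appendix D] derive by the cavity method to simplify their numerics. Equation (4.1) below is its linearization.

Several ideas come from other subjects. Expressing a response through a random walk whose rates are curvatures is the idea of the Helffer–Sjöstrand representation [11, 12]. There the Hessian already has nonpositive off-diagonal entries, whereas ours has entries of random sign. Our queue is a probabilistic reading of the Fock-space model of free compound Poisson variables [13]. For constant curvature it is a discrete-time version of the single-server queue, whose spectral measure is classical [14]. Maximum principles for Volterra equations with completely positive kernels go back to [15].

Finally, Recht and Ré [16] conjectured a matrix inequality favouring sampling without replacement, and proved cases of it for random matrices. It is false in general [17]. Corollary 3.4 gives a normalized-trace analogue for any number of epochs.

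## 3. Main result

For the iteration (1.1), the equations of [1, Corollary 3.3], with the teacher $\theta^*$ included as an extra coordinate, read

$$\eta^t=\omega^t-\sum_{s<t}R(t,s)\,a^s\,l'(\eta^s,y),\tag{3.1}$$

$$\theta^{t+1}=(\varrho+\Gamma^t)\theta^t+\sum_{s<t}K(t,s)\theta^s+\chi^t\theta^*+u^t.\tag{3.2}$$

The kernels $R$ and $K$ are called $R_\theta$ and $R_g$ in [1]. The remaining objects are as follows.

- The field $(\omega,\omega^*)$ is centered Gaussian, with the same second moments as $(\theta,\theta^*)$.
- The label $y$ is a function of $\omega^*$ and independent noise. The weight sequence $a$ is independent of the field and the noise.
- With $g^t=a^tl'(\eta^t,y)$, the field $u$ is centered Gaussian with covariance $\alpha\mathbb E[g^tg^s]$, and is independent of $(\theta^0,\theta^*)$.
- $R(t,s)=\partial\theta^t/\partial u^s$. The coefficients $\Gamma^t$, $K(t,s)$ and $\chi^t$ are the expected derivatives of $-\alpha g^t$ with respect to $\omega^t$, $\omega^s$ and $\omega^*$.

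Under the hypotheses of [1], $(\eta^t,y)$ describes the prediction and label of a training example, and $(\omega^t,y)$ those of a test example. Theorems 3.2–3.5 and their corollaries concern these equations. Theorem 3.7 concerns the algorithm itself, and its proof does not use [1].

### 3.1. Examples of algorithms covered

**SGD with independent batches.** Take $a^t=\gamma\xi^t/b$ with $\xi^t$ i.i.d. Bernoulli$(b)$. Full-batch gradient descent is the case $b=1$.

**Random reshuffling.** Let $1/b$ be an integer, and split time into epochs of $1/b$ steps. Take $a^t=\gamma\xi^t/b$, where $\xi^t=1$ at one uniformly chosen step of each epoch, independently across epochs, and $\xi^t=0$ otherwise.

**Momentum and covariance.** Appendix C treats Polyak momentum, and the whitened iteration by which [1] handle a data covariance.

### 3.2. Statement of the theorems

**Notations.** Kernels are strictly lower triangular matrices indexed by $0,\dots,T$. Inequalities between matrices are entrywise, and $\|\cdot\|$ is the largest absolute row sum. The shift $S$ has entries $S(t+1,t)=1$ and zeros elsewhere. A path $D=(D^t)$ is identified with a diagonal matrix, and so is $\Gamma$.

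The *curvature path* of an example is $D^t=a^tl''(\eta^t,y)$. Put $\nu=\alpha\,\mathrm{Law}(D)$. Differentiating (3.1) gives $\partial\eta/\partial\omega=(I+RD)^{-1}$. Together with (3.2), this gives

$$\Gamma+K=-\int D(I+RD)^{-1}\,\nu(dD),\qquad R=S\big(I+(\varrho+\Gamma+K)R\big).\tag{3.3}$$

For any finite, compactly supported measure $\nu$ on paths, (3.3) determines $\Gamma^t=-\int D^t\,d\nu$, and then $R$ and $K$ by induction on $t-s$. For any path $D$, define

$$G_D=(I+RD)^{-1}R.$$

This is the response of an example with curvature path $D$ to a step along its own direction. We have $G_0=R$, $(I+RD)^{-1}=I-G_DD$ and $K=\int DG_DD\,d\nu$.

Call a path *admissible* for $\nu$ if $0\le D^t\le\varrho+\Gamma^t$ for all $t$. Call $\nu$ admissible if $\nu$-almost every path is.

**Assumptions.**

- **(A1)** The loss $l(\cdot,y)$ is $C^2$, with $0\le l''\le L$.
- **(A2)** For all $t$, $0\le a^t\le\bar a$ and $L(\bar a+\alpha\,\mathbb E a^t)\le\varrho$.

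These make $\nu$ admissible. For independent batches and for reshuffling, (A2) is (1.2).

**Definition 3.1 (the queue).** Let $\nu$ be admissible, and fix an admissible path $D$, called the *floor*. The state is a finite stack of paths, called customers, lying on the floor. Let $D_{\rm top}$ be the top customer, or the floor if the stack is empty. At step $k$, exactly one of the following occurs.

- *Arrival:* a customer $\tilde D$ is placed on top, with probability $\tilde D^k\,\nu(d\tilde D)$.
- *Service:* $D_{\rm top}$ leaves, with probability $D_{\rm top}^k$. If it is the floor, the process stops.
- *Idling:* nothing changes, with probability $\varrho+\Gamma^k-D_{\rm top}^k$.
- *Killing:* the process stops, with probability $1-\varrho$.

**Theorem 3.2 (queue representation).** *Let $\nu$ and $D$ be admissible, and let $s<t$. Start with an empty stack and run steps $s+1,\dots,t-1$. Then $G_D(t,s)$ is the probability that the process has not stopped and the stack is empty. Moreover,*

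$$G_D\ge0,\qquad K\ge0,\qquad \sum_{s<t}G_D(t,s)D^s\le1,\qquad\sum_{s<t}K(t,s)\le-\Gamma^t,\tag{3.4}$$

*and*

$$R(t,s)\ge\prod_{s<k<t}(\varrho+\Gamma^k),\qquad R(t+1,s)\le\varrho R(t,s),\qquad R(t,s-1)\le\varrho R(t,s).\tag{3.5}$$

The next theorem compares two different dynamics.

**Theorem 3.3 (comparison).** *Let $\nu_0,\nu_1$ have the same total mass, and let $R_0,R_1$ be their responses. Let $c$ be a path that is admissible for both, with $0\le D\le c$ almost everywhere under both. Suppose that, for every set $Q$ of times,*

$$\int\prod_{k\in Q}(c^k-D^k)\,\nu_0(dD)\le\int\prod_{k\in Q}(c^k-D^k)\,\nu_1(dD).\tag{3.6}$$

*Then $R_0\le R_1$. In particular, increasing the curvature paths, within the admissible range, decreases the response.*

Let $\mathrm{MP}_\alpha$ be the limiting spectral law of $X^\top X$.

**Corollary 3.4.** *Assume (1.2) and $0\le\mu\le l''\le L$. For SGD with independent batches, and for any batch fraction, labels and initialization,*

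$$\int(\varrho-\gamma Lx)^{t-s-1}\,\mathrm{MP}_\alpha(dx)\ \le\ R(t,s)\ \le\ \int(\varrho-\gamma\mu x)^{t-s-1}\,\mathrm{MP}_\alpha(dx).\tag{3.7}$$

*Both bounds are attained by quadratic losses. The upper bound also holds for random reshuffling. Hence, for least squares,*

$$0\le R_{\rm reshuffling}\le R_{\rm independent}=R_{\rm full\ batch}.$$

Suppose that $\lambda=0$, $\mu>0$ and (1.2) is strict. Then (3.7) determines the long-time behaviour of the memory. As $t-s\to\infty$, $R(t,s)$ tends to $(1-\alpha)_+$. The convergence is exponential if $\alpha\ne1$, and of exact order $(t-s)^{-1/2}$ if $\alpha=1$. No stationarity is assumed, and every batch Hessian may be singular.

**Theorem 3.5 (maximum principle).** *Let $\nu$ be admissible, and let each $g^t:\mathbb R\to\mathbb R$ be nondecreasing and $(\varrho+\Gamma^t)$-Lipschitz. Let $\eta$ solve $\eta=\omega-R\,g(\eta)$, where $g(\eta)^t=g^t(\eta^t)$.*

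1. *The map $\omega\mapsto\omega-\eta$ is order preserving and $1$-Lipschitz in the supremum norm. Hence $\omega\mapsto\eta$ is $2$-Lipschitz, for every horizon.*
2. *Decreasing the functions $g^t$ pointwise can only increase $\eta$.*

**Corollary 3.6 (training versus test).** *Assume (A1)–(A2).*

1. *Let $l(r,y)=\phi(yr)$, with $y=\pm1$ and $\phi$ nonincreasing. Then $y\eta^t\ge y\omega^t$ almost surely. Moreover, $y\eta^t$ is nondecreasing in each of the example's own weights $a^s$.*
2. *Let $l(r,y)=\phi(r-y)$ with $\phi$ even. Then $\eta^t$ is a nondecreasing, $1$-Lipschitz function of $y$, and $|\eta^t-y|\le2\max_{s\le t}|\omega^s-y|$.*
3. *In case 2, suppose also that $\theta^0=0$ and $y=\omega^*+\varepsilon$, with $\varepsilon$ symmetric and of finite variance. Then $\mathbb Ef(\eta^t-y)\le\mathbb Ef(\omega^t-y)$ for every convex $f$ and every $t$.*

For the algorithm in finite dimension, we use the following assumptions, with fixed $\kappa,p>0$.

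- **(B1)** The pairs $(x_j,y_j)$ are independent, $x_j\sim\mathcal N(0,I_d/d)$, $n\le\alpha d$ and $T\le d^p$.
- **(B2)** (A1) holds, and $l''(\cdot,y)$ is $L'$-Lipschitz.
- **(B3)** The initialization and the weights $a_j^t\in[0,\bar a]$ are deterministic, and $L(\bar a+\frac1d\sum_ja_j^t)\le(1-\kappa)\varrho$ for all $t$.

Random schedules independent of the data are covered by conditioning. Write

$$r_j^t=x_j^\top w^t,\qquad D_j^t=a_j^tl''(r_j^t,y_j),\qquad J_t=\varrho I-\sum_jD_j^tx_jx_j^\top,\qquad U(t,s)=J_{t-1}\cdots J_{s+1}.$$

Define the kernels $R_d(t,s)=\frac1d\operatorname{tr}U(t,s)$ and $H_i(t,s)=x_i^\top U(t,s)x_i$. Let $\hat R$ and $\hat G_D$ be the kernels of the admissible measure $\hat\nu=\frac1d\sum_j\delta_{D_j}$, whose customers are the actual training examples. Let $\omega_i^t$ be the prediction at $x_i$ of the run with $a_i\equiv0$. Finally, put

$$N=\sum_{k=0}^{T-1}\varrho^k,\qquad\tau=1+\bar aN,\qquad g_*=\max_{j,t}|l'(r_j^t,y_j)|.$$

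**Theorem 3.7 (finite dimension).** *Assume (B1)–(B3). There is $C=C(\alpha,L,L',\kappa,p)$ such that the following holds for $d\ge C$, with probability at least $1-d^{-p}$. Let $\epsilon=C\tau^{10}(1+g_*)^3d^{-1/2}\log d$. Then, for all $i\le n$ and $t\le T$,*

$$\bar a\|R_d-\hat R\|+\bar a\|H_i-\hat G_{D_i}\|\le\epsilon,\tag{3.8}$$

$$\Big|r_i^t-\omega_i^t+\sum_{s<t}\hat R(t,s)\,a_i^s\,l'(r_i^s,y_i)\Big|\le\epsilon.\tag{3.9}$$

*In particular, $y_ir_i^t\ge y_i\omega_i^t-\epsilon$ for the losses of Corollary 3.6(1).*

For logistic regression, $g_*\le1$ and $\tau\le1+\min(\gamma T,1/\lambda)/b$. Thus, at fixed $b$, no training example has its margin lowered by more than $o(1)$ by being in the training set. This holds up to $\gamma T=d^{1/21}$ without weight decay, and for polynomially many steps with fixed $\lambda>0$.

## 4. Proof

We first describe two cases in which the queue is explicit, and then prove the statements about the DMFT equations. Standard facts are recalled in Appendix A. Theorem 3.7 is proved in Appendix B.

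Put $M=\varrho+\Gamma+K$, so that $(I-SM)R=S$. Multiplying $(I+RD)G_D=R$ on the left by $I-SM$ gives

$$G_D=S\big(I+(\varrho+\Gamma+K-D)G_D\big),\qquad K=\int DG_DD\,\nu(dD).\tag{4.1}$$

The expansion of (3.3) alternates in sign. In (4.1), all the negative terms sit on the diagonal, where admissibility absorbs them.

### 4.1. First examples: sample splitting and least squares

Suppose that each example is used only once. Then each path has at most one nonzero entry, so a customer who arrives is never served. Therefore $K=0$ and $R(t,s)=\prod_{s<k<t}(\varrho+\Gamma^k)$. This is the Markovian dynamics of [1, Section 4.1]. The first bound in (3.5) says that, at equal mean curvature, reusing data can only lengthen the memory.

For full-batch least squares, all customers are identical. The stack height is a killed birth–death chain, with arrival probability $\gamma L\alpha$ and service probability $\gamma L$.

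Least squares also shows that (1.2) is sharp. With $l''\equiv L$, equation (4.1) gives

$$G_D(s+2,s)=\varrho-\gamma L\alpha-\gamma L\,\xi^{s+1}/b.$$

If (1.2) fails, this is negative whenever $\xi^{s+1}=1$. For $b=1$ it follows that $K(s+2,s)<0$. If also $\alpha\ge1$, then $R$ itself takes negative values. Indeed, Section 4.3 shows that it equals the left side of (3.7), and the support of $\mathrm{MP}_\alpha$ is an interval centered at $1+\alpha$. The negative end of the spectrum therefore dominates the large odd moments.

### 4.2. The general case

We include a perturbation that is needed in Appendix B.

**Lemma 4.1.** *Let $\nu$ and $D$ be admissible, and let $\mathcal E$ be strictly lower triangular. Let $G_D^{\mathcal E}$ solve (4.1) with $\mathcal E$ added to the right side of the equation for $K$. For $\mathcal E=0$, the solution is the probability described in Theorem 3.2. If $N\|\mathcal E\|\le1/2$, then*

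$$\|G_D^{\mathcal E}-G_D\|\le2N^2\|\mathcal E\|.$$

*Proof.* The entry $G_D^{\mathcal E}(t,s)$ involves only the entries $K(t',s')$ with $s<s'<t'<t$. By induction on $t-s$, the perturbed system has a unique solution.

Add one move to Definition 3.1. A *skip* covers steps $k,\dots,k'$ with $k<k'$, leaves the stack unchanged, and has the signed weight $\mathcal E(k',k)$. The other moves are weighted by their probabilities. A *history from $s$ to $t$* is a sequence of moves that covers steps $s+1,\dots,t-1$, never stops, and begins and ends with an empty stack. Let $P_D(t,s)$ be the total weight of these histories, integrated over the customers. Then $P_D(s+1,s)=1$.

For $t>s$, a history from $s$ to $t+1$ ends in one of three ways:

- by idling at step $t$;
- by a skip over steps $k,\dots,t$;
- by the service at step $t$ of a customer $\tilde D$ who arrived on the empty stack at some step $k$.

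In the last case, the moves strictly between $k$ and $t$ form an arbitrary history with floor $\tilde D$, because only the top of the stack affects the weights. Hence

$$P_D(t+1,s)=(\varrho+\Gamma^t-D^t)P_D(t,s)+\sum_{s<k<t}\Big[\mathcal E(t,k)+\int\tilde D^tP_{\tilde D}(t,k)\tilde D^k\,\nu(d\tilde D)\Big]P_D(k,s).$$

This is the perturbed system, so $P_D=G_D^{\mathcal E}$.

Histories are reversible. Reading one backward exchanges arrivals and services. A customer who arrives at step $k$ and leaves at step $k'$ contributes $\tilde D^k\tilde D^{k'}\nu(d\tilde D)$ in either direction, and the idling weights are unchanged. The weights are therefore also those of the queue run through steps $t-1,t-2,\dots$.

Now fix $t$, leave $s$ free, and read histories backward. A history with $m$ skips contains $m+1$ possibly empty stretches of ordinary moves. From any state, the stretches of length $k$ have total weight at most $\varrho^k$. The skips that begin at a given step have total absolute weight at most $\|\mathcal E\|$. Thus

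$$\sum_s|G_D^{\mathcal E}(t,s)-G_D(t,s)|\le\sum_{m\ge1}N^{m+1}\|\mathcal E\|^m\le2N^2\|\mathcal E\|.\qquad\square$$

*Proof of Theorem 3.2.* Lemma 4.1 gives the representation, hence $G_D\ge0$ and $K\ge0$. In the queue run backward from step $t-1$, the product $G_D(t,s)D^s$ is the probability that the floor is served at step $s$. These events are disjoint, which proves the third bound in (3.4). Multiplying it by $D^t$ and integrating gives the fourth.

The first bound in (3.5) is the probability of idling at every step. For the others, use $R=S(I+MR)=(I+RM)S$ and (3.3). For $s<t$, these give

$$R(t+1,s)=\varrho R(t,s)-\int D^tG_D(t,s)\,d\nu,\qquad R(t,s-1)=\varrho R(t,s)-\int G_D(t,s)D^s\,d\nu.$$

Both integrals are nonnegative. $\square$

### 4.3. The comparison theorem

Let $W$ be an ordered list of distinct steps. Write $R[W]$ and $G_D[W]$ for the kernel entries obtained when the intermediate steps are those of $W$, in that order. Thus $R(t,s)=R[s+1,\dots,t-1]$ and $R[\emptyset]=G_D[\emptyset]=1$. Admissibility is a condition on each step separately, so Theorem 3.2 applies to every ordering.

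Expanding $G_D=\sum_{m\ge0}(-RD)^mR$ gives

$$G_D[W]=\sum_{B\subseteq W}\ \prod_{k\in B}(-D^k)\prod_{A\text{ gap of }B}R[A],\tag{4.2}$$

where the gaps are the $|B|+1$ possibly empty intervals of $W\setminus B$. We also have

$$R[W]=\sum_\pi\varrho^{\,|W\setminus\bigcup\pi|}\prod_{B\in\pi}\int\prod_{k\in B}(-D^k)\,\nu(dD),\tag{4.3}$$

where $\pi$ ranges over the non-crossing families of disjoint nonempty subsets of $W$. To see this, write (3.3) as

$$R(t+1,s)=\varrho R(t,s)+\sum_{m\ge1}\int(-DR)^m(t,s)\,d\nu.$$

Splitting (4.3) according to the block, if any, that contains the last step gives the same recursion. Neither expansion requires admissibility.

*Proof of Theorem 3.3.* For $v\in[0,1]$, put $\nu_v=(1-v)\nu_0+v\nu_1$. This measure is admissible, and $c$ is admissible for it. All kernels below are those of $\nu_v$.

Close $W$ into a circle. A nonempty $B\subseteq W$ cuts the circle into $|B|$ possibly empty arcs, each listed in cyclic order. Whether two blocks cross depends only on the cyclic order. So, given one block $B$ of $\pi$, the other blocks form an arbitrary non-crossing family inside each arc. Differentiating (4.3) gives

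$$\frac{d}{dv}R[W]=\int\Phi\,d(\nu_1-\nu_0),\qquad\Phi(D)=\sum_{\emptyset\ne B\subseteq W}\ \prod_{k\in B}(-D^k)\prod_{A\text{ arc of }B}R[A].$$

The function $\Phi$ is affine in each coordinate. For nonempty $Q\subseteq W$, applying $\prod_{k\in Q}(-\partial/\partial D^k)$ retains the terms with $B\supseteq Q$. The resulting sum factorizes over the arcs of $Q$, and by (4.2) it equals $\prod_{A\text{ arc of }Q}G_D[A]$. Taylor's formula at $c$ is therefore

$$\Phi(D)=\Phi(c)+\sum_{\emptyset\ne Q\subseteq W}\Big(\prod_{A\text{ arc of }Q}G_c[A]\Big)\prod_{k\in Q}(c^k-D^k).$$

Every coefficient in the sum is nonnegative by Theorem 3.2. The constant $\Phi(c)$ integrates to zero because the masses agree. Hence (3.6) gives $\frac d{dv}R[W]\ge0$. $\square$

*Proof of Corollary 3.4.* Take $c^k=\gamma L/b$. Since $\mu a^t\le D^t\le La^t$ pathwise, Theorem 3.3 places $R$ between the responses of the paths $La$ and $\mu a$.

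For independent batches and $D=ha$ with $h$ constant, a block $B$ in (4.3) has weight $\alpha(-\gamma h)^{|B|}$, whatever the value of $b$. By (A.1) and the binomial formula,

$$R[W]=\int(\varrho-\gamma hx)^{|W|}\,\mathrm{MP}_\alpha(dx).$$

This proves (3.7).

For reshuffling and $D=\mu a$, let $Q_e$ be the part of $Q$ in epoch $e$. Then

$$\mathbb E\prod_{k\in Q}\Big(1-\frac{D^k}{c^k}\Big)=\prod_e\Big(1-\frac{b\mu}L|Q_e|\Big)\le\Big(1-\frac{b\mu}L\Big)^{|Q|}.$$

The right side is the value for independent batches, so Theorem 3.3 applies once more. $\square$

### 4.4. The maximum principle

*Proof of Theorem 3.5.* Let $\tilde\eta=\tilde\omega-R\,\tilde g(\tilde\eta)$, with $\tilde g$ arbitrary. Write $g(\tilde\eta)-g(\eta)=D(\tilde\eta-\eta)$, where the difference quotients $D^t$ form an admissible path. Subtracting the two equations and inverting $I+RD$ gives

$$\tilde\eta-\eta=(I-G_DD)(\tilde\omega-\omega)-G_D\,(\tilde g-g)(\tilde\eta).\tag{4.4}$$

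By (3.4), $G_D\ge0$, and $G_DD$ is nonnegative with row sums at most one. Both claims follow. $\square$

*Proof of Corollary 3.6.* For part 1, apply (4.4) with $\tilde\omega=\omega$. Raising $a^s$ makes $y(\tilde g-g)\le0$, so $y\tilde\eta\ge y\eta$. The choice $a\equiv0$ gives $\eta=\omega$.

For part 2, the residual $e=\eta-y\mathbf 1$ solves $e=(\omega-y\mathbf 1)-R\,a\phi'(e)$. By (4.4), increasing $y$ by $h>0$ changes $\eta$ by $hG_DD\mathbf 1$, whose entries lie in $[0,h]$. The bound on $|e^t|$ follows by comparison with the zero solution.

For part 3, put $\zeta=\omega-\omega^*\mathbf 1$. The residual depends on the Gaussian field only through $\zeta$, so $\chi^t=-\Gamma^t-\sum_sK(t,s)$. Then (3.2) is a linear recursion for $\theta-\theta^*\mathbf 1$, whose second moments are those of $\zeta$. We may therefore realize $\zeta$ as

$$\zeta^0=z,\qquad\zeta^{t+1}=(M\zeta)^t+(1-\varrho)z+u^t,$$

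where $z\sim\mathcal N(0,\mathbb E(\theta^*)^2)$ and $z,u,\varepsilon,a$ are independent. Applying $I-SM$ to $e=\zeta-\varepsilon\mathbf 1-R\,a\phi'(e)$ gives $e^0=z-\varepsilon$ and

$$e^{t+1}=\big[(\varrho+\Gamma^t)e^t-a^t\phi'(e^t)\big]+\sum_{s<t}K(t,s)e^s+(1-\varrho)z+u^t-\big(1-(M\mathbf 1)^t\big)\varepsilon.$$

The bracket is nondecreasing in $e^t$ by (A2). By (3.4), $K\ge0$ and $M\mathbf 1\le\mathbf 1$. So, given $a$, each of $e^0,\dots,e^t$ is an odd, nondecreasing function of the symmetric vector

$$Z_t=(z,-\varepsilon,u^0,\dots,u^{t-1}).$$

In particular, $\mathbb E[\phi'(e^s)\mid a]=0$.

Suppose that $u^0,\dots,u^{t-1}$ have nonnegative covariances. Then $Z_t$ is associated by Lemma A.1, so $\mathbb E[\phi'(e^t)\phi'(e^s)\mid a]\ge0$ for $s\le t$. Hence

$$\mathbb E[u^tu^s]=\alpha\,\mathbb E[a^ta^s\phi'(e^t)\phi'(e^s)]\ge0.$$

By induction, every $Z_t$ is associated.

Finally, let $f$ be convex and Lipschitz, with right derivative $f'_+$. Then

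$$f(\omega^t-y)\ge f(e^t)+f'_+(e^t)\sum_{s<t}R(t,s)\,a^s\phi'(e^s).$$

The last term has nonnegative mean, by association given $a$ and by $R\ge0$. A general convex $f$ is an increasing limit of Lipschitz convex functions. $\square$

## 5. Numerical evaluation of the kernels

We record two consequences for computation, without reporting experiments.

First, the solver of [1] estimates $K$ by averaging pathwise responses. At the DMFT solution, $\partial\eta/\partial\omega=I-G_DD$ has absolute row sums at most $2$ on every sample path. The variance of this average is therefore bounded independently of the horizon.

Second, one backward run of the queue from step $t-1$ gives an unbiased, $\{0,1\}$-valued estimate of every entry of the row $R(t,\cdot)$. By Hoeffding's inequality, $m$ runs estimate all these entries within $\sqrt{\log(2T/\delta)/(2m)}$, with probability at least $1-\delta$. For $\hat R$, this requires only the curvatures $D_j^t$ recorded during training. By (3.9), the leave-one-out predictions along the trajectory can then be approximated with no further access to $X$.

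## 6. Conclusion

For convex losses, the response kernel of SGD is a probability. This gives its sign, compares it across losses and schedules, and bounds the effective process uniformly in time. The planar example shows that the sign is a high-dimensional effect, and least squares shows that the step-size condition cannot be relaxed.

The argument uses a scalar output, a quadratic regularizer, and isotropic or whitened data. We make no claim for several outputs, non-quadratic regularizers, or unpreconditioned SGD on anisotropic data. The exponent of $\tau$ in Theorem 3.7 has not been optimized.

## Appendix A. Standard results

A random vector is *associated* if any two square-integrable, coordinatewise nondecreasing functions of it have nonnegative covariance.

**Lemma A.1** ([18, 19]). *A Gaussian vector with nonnegative covariances is associated. So is a single real random variable, and so is a concatenation of independent associated vectors.*

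**Lemma A.2** (see [20]). *Let $A\ge0$ be a deterministic diagonal matrix. By the Chevet–Gordon inequality and Gaussian concentration, with probability at least $1-e^{-dv^2/2}$,*

$$\|A^{1/2}X\|_{\rm op}\le(1+v)\|A\|_{\rm op}^{1/2}+(\operatorname{tr}A/d)^{1/2}.$$

*Let $x\sim\mathcal N(0,I_d/d)$, let $U$ be a deterministic matrix, and let $0<v\le1$. By the Hanson–Wright inequality, for a universal $c>0$,*

$$\mathbb P\big(|x^\top Ux-\tfrac1d\operatorname{tr}U|>v\|U\|_{\rm op}\big)\le2e^{-cdv^2}.$$

We also use the moment formula [13]

$$\int x^k\,\mathrm{MP}_\alpha(dx)=\sum_{\pi\in NC(k)}\alpha^{|\pi|},\tag{A.1}$$

where $NC(k)$ is the set of non-crossing partitions of $k$ points.

## Appendix B. Proof of Theorem 3.7

Write $\lesssim$ for inequality up to a constant depending on $\alpha,L,L',\kappa,p$, and put $\epsilon_0=(1+g_*)^2d^{-1/2}\log d$. For the run with $a_i\equiv0$, let $w_{(i)}^t$ be the iterates, $F_{t,i}$ the update maps, $J_{t,i}$ the Jacobians, and $U_i(t,s)=J_{t-1,i}\cdots J_{s+1,i}$. All of these are independent of $x_i$.

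**The good event.** Apply Lemma A.2 to $A=\operatorname{diag}(La_j^t)_j$. By (B3),

$$\big(\|A\|_{\rm op}^{1/2}+(\operatorname{tr}A/d)^{1/2}\big)^2\le2(1-\kappa)\varrho.$$

So, outside an event of exponentially small probability, $\|X\|_{\rm op}\lesssim1$ and $\sum_jLa_j^tx_jx_j^\top\preceq2\varrho I$ for all $t$. Consequently,

$$\Big\|\varrho I-\sum_jc_jx_jx_j^\top\Big\|_{\rm op}\le\varrho\qquad\text{whenever }0\le c_j\le La_j^t.\tag{B.1}$$

Next, condition on the examples other than $i$, and use Gaussian tails, Lemma A.2 and a union bound. With the probability stated in the theorem, we have in addition, for all $j\ne i$ and $s<t$,

$$|x_j^\top U_i(t,s)x_i|+\Big|x_i^\top U_i(t,s)x_i-\tfrac1d\operatorname{tr}U_i(t,s)\Big|\lesssim\varrho^{t-s-1}\sqrt{\tfrac{\log d}d}.\tag{B.2}$$

The rest of the proof is deterministic.

**Step 1: removing one example.** Put

$$g_i^s=a_i^sl'(r_i^s,y_i),\qquad v^t=w^t-w_{(i)}^t,\qquad\bar v^t=-\sum_{s<t}U_i(t,s)x_i\,g_i^s.$$

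By (B.2), $|x_j^\top\bar v^t|\lesssim g_*\tau\sqrt{\log d/d}$ for $j\ne i$. We have $w^{t+1}=F_{t,i}(w^t)-g_i^tx_i$ and $\bar v^{t+1}=J_{t,i}\bar v^t-g_i^tx_i$. Therefore

$$v^{t+1}-\bar v^{t+1}=\big[F_{t,i}(w_{(i)}^t+v^t)-F_{t,i}(w_{(i)}^t+\bar v^t)\big]+\big[F_{t,i}(w_{(i)}^t+\bar v^t)-F_{t,i}(w_{(i)}^t)-J_{t,i}\bar v^t\big].$$

By (B.1), the first bracket has norm at most $\varrho|v^t-\bar v^t|$. By Taylor's formula, the second has norm at most

$$\|X\|_{\rm op}\,\bar aL'\sqrt n\,\max_{j\ne i}|x_j^\top\bar v^t|^2\lesssim\bar a\tau^2\epsilon_0.$$

Summing gives $|v^t-\bar v^t|\lesssim\tau^3\epsilon_0$. Hence

$$\max_{j\ne i}|x_j^\top v^t|\lesssim\tau^3\epsilon_0,\qquad\Big|r_i^t-\omega_i^t+\sum_{s<t}x_i^\top U_i(t,s)x_i\,g_i^s\Big|\lesssim\tau^3\epsilon_0.\tag{B.3}$$

**Step 2: comparing propagators.** Define $V_i(t,s)$ like $U(t,s)$, with each $J_k$ replaced by $J_k+D_i^kx_ix_i^\top$. By (B.2), (B.3) and the Lipschitz continuity of $l''$, this factor differs from $J_{k,i}$ by $\lesssim\bar a\tau^3\epsilon_0$ in operator norm. With $m=t-s-1$, telescoping and (B.1) give

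$$\|V_i(t,s)-U_i(t,s)\|_{\rm op}\lesssim m\varrho^{m-1}\bar a\tau^3\epsilon_0,\qquad\tfrac1d\big|\operatorname{tr}\big(U(t,s)-V_i(t,s)\big)\big|\lesssim m\varrho^{m-1}\bar a/d.$$

Put $A_i(t,s)=x_i^\top V_i(t,s)x_i$ and $\Delta_i=A_i-R_d$. Using $\sum_{m<T}m\varrho^{m-1}\le N^2$ and (B.2), we obtain

$$\bar a\|\Delta_i\|+\bar a\|x_i^\top U_i(\cdot,\cdot)x_i-R_d\|\lesssim\tau^5\epsilon_0.\tag{B.4}$$

**Step 3: an approximate solution of (4.1).** By (B.1) and Theorem 3.2, each kernel in (3.8) has norm $\lesssim\tau/\bar a$. We will bound the left side of (3.8) by a constant times $\tau^{10}\epsilon_0$. We may assume that $\tau^9\epsilon_0$ is below a small constant, since otherwise this bound is immediate.

Telescoping $U-V_j$, and taking the trace of $U(t+1,s)=J_tU(t,s)$, give the exact identities

$$H_j=A_j(I-D_jH_j)=(I-H_jD_j)A_j,\qquad R_d=S\Big(I+\varrho R_d-\frac1d\sum_jD_jH_j\Big).$$

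Set $\hat\Gamma=-\frac1d\sum_jD_j$, $K_d=\frac1d\sum_jD_jH_jD_j$ and $M_d=\varrho+\hat\Gamma+K_d$. Substituting $H_j=(I-H_jD_j)(R_d+\Delta_j)$ in the last identity gives

$$(I-SM_d)R_d=S(I-E),\qquad E=\frac1d\sum_jD_j(I-H_jD_j)\Delta_j,\qquad\|E\|\lesssim\tau^6\epsilon_0.$$

Let $\bar H_j=R_d(I-D_jH_j)$. Since $H_j-\bar H_j=\Delta_j(I-D_jH_j)$, we have $\bar a\|H_j-\bar H_j\|\lesssim\tau^6\epsilon_0$. Moreover,

$$\big(I-S(M_d-D_j)\big)\bar H_j=S(I+E_j),\qquad E_j=D_j(\bar H_j-H_j)-E(I-D_jH_j),$$

and $\|E_j\|\lesssim\tau^7\epsilon_0$.

Define $G'_D=(I-S(M_d-D))^{-1}S$. Then $R_d=G'_0(I-E)$ and $\bar H_j=G'_{D_j}(I+E_j)$. Inverting by Neumann series gives

$$\bar a\|G'_0-R_d\|+\bar a\|G'_{D_j}-H_j\|\lesssim\tau^8\epsilon_0.\tag{B.5}$$

**Step 4: stability of the queue.** The family $G'_D$ solves the perturbed system of Lemma 4.1 for $\hat\nu$, with

$$\mathcal E=\frac1d\sum_jD_j(H_j-G'_{D_j})D_j,\qquad\|\mathcal E\|\lesssim\bar a\tau^8\epsilon_0.$$

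Since $N\|\mathcal E\|\lesssim\tau^9\epsilon_0$ is small, the lemma gives $\bar a\|G'_D-\hat G_D\|\lesssim\tau^{10}\epsilon_0$ for $D=0$ and $D=D_j$. With (B.5), this proves (3.8). Combining this bound with (B.3), (B.4) and $|g_i^s|\le\bar ag_*$ proves (3.9). The last claim of the theorem follows from $\hat R\ge0$. $\square$

## Appendix C. Momentum and quadratic regularizers

Replace $\varrho w^t$ in (1.1) by $(I-\gamma\Lambda)w^t+\beta(w^t-w^{t-1})$, where $0\preceq\Lambda\preceq\lambda I$ and $0\le\beta<1$. The whitened iteration of [1], with covariance $\Sigma$ and a ridge penalty, has $\Lambda\propto\Sigma^{-1}$.

Let $\sigma$ be the limiting spectral law of $\gamma\Lambda$. The first equation in (3.3) is unchanged, and the second becomes

$$R=\int\mathcal G(x)\,\sigma(dx),\qquad\mathcal G(Z)=\big[(I-S)(I-\beta S)+S(Z-\Gamma-K)\big]^{-1}S.$$

**Proposition C.1.** *Put $c_\beta=(1-\sqrt\beta)^2$. Replace the bound $\varrho+\Gamma^t$ by $c_\beta-\gamma\lambda+\Gamma^t$, both in the definition of admissibility and in Theorem 3.5. Then (3.4) and Theorem 3.5 hold for these equations.*

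*Proof.* The matrix $\Pi=c_\beta(I-\sqrt\beta S)^{-2}S$ is nonnegative, with row sums at most one. Put $Y=Z-\Gamma-K$. Since $(I-S)(I-\beta S)=(I-\sqrt\beta S)^2-c_\beta S$,

$$\mathcal G(Z)=\big[I-\Pi(I-Y/c_\beta)\big]^{-1}\Pi/c_\beta.$$

Suppose that $Y\le c_\beta I$ entrywise. The Neumann series and the inequality $[I-\Pi(I-Y/c_\beta)]\mathbf 1\ge\Pi Y\mathbf 1/c_\beta$ give

$$\mathcal G(Z)\ge0,\qquad\mathcal G(Z)\,Y\mathbf 1\le\mathbf 1.\tag{C.1}$$

Row $t$ of (C.1) uses only the rows of $Y$ before $t$.

Let $\bar x$ be the mean of $\sigma$. Apply the Schur complement formula to multiplication by $x$ on $L^2(\sigma)$. It gives a finite positive measure $\tilde\sigma$ on $[0,\gamma\lambda]$ such that, for $z>0$,

$$\int\frac{\sigma(dx)}{z+x}=\Big(z+\bar x-\int\frac{\tilde\sigma(dx)}{z+x}\Big)^{-1}.$$

The left side is positive, so letting $z\downarrow0$ gives $\int x^{-1}d\tilde\sigma\le\bar x$.

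Expand this identity in powers of $1/z$, and substitute the nilpotent matrix $\mathcal G(0)$ for $1/z$. Using $\mathcal G(Z+Z')=(I+\mathcal G(Z)Z')^{-1}\mathcal G(Z)$, we get

$$R=\mathcal G(\bar x-K_0),\qquad G_D=\mathcal G(\bar x-K_0+D),\qquad K_0=\int\mathcal G(x)\,\tilde\sigma(dx).$$

Suppose that the rows of $K$ before $t$ satisfy (3.4). Apply (C.1) with $Z=x$, for which $Y\mathbf 1\ge x\mathbf 1$. This gives $K_0\ge0$ and $K_0\mathbf 1\le\bar x\mathbf 1$ up to row $t$. Apply it again with $Z=\bar x-K_0+D$, for which $Y\mathbf 1\ge D\mathbf 1$. This gives $G_D\ge0$ and $G_DD\mathbf 1\le\mathbf 1$ up to row $t$.

Hence row $t$ of $K=\int DG_DD\,d\nu$ satisfies (3.4), which completes the induction. The proof of Theorem 3.5 used only (3.4). $\square$
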